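\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\VaR}{\operatorname{VaR}}

\begin{document}

\title[A dimension-free gap for polynomial chance constraints]
{A dimension-free gap for robust approximation of polynomial chance constraints under log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much is lost when a chance constraint with polynomial perturbation is replaced by a convex robust constraint.
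Assume the random vector has an arbitrary log-concave distribution, and the constraint is one inequality that is affine in the decision and has degree at most $d$ in the random vector.
We show that every convex combination of decisions with risk at most $\delta$ has risk at most $\delta\,(d+1+\ln(1/\delta))^{Cd^2}$, where $C$ is an absolute constant.
The bound does not depend on the number of decision variables or random variables.
For fixed $d$, it follows that one convex uncertainty set of moment vectors gives a robust approximation that is safe at risk level $\epsilon$ and keeps every decision with risk at most $\epsilon/\mathrm{polylog}(1/\epsilon)$.
For $d\ge3$, a factor $(\ln(1/\delta))^{d-2-o(1)}$ is unavoidable, already for uniform distributions on cubes.
The upper bound extends to elliptical distributions.
It also extends to finite mixtures and to joint or conic constraints, with an extra factor that is polynomial, for fixed $d$, in the number of components or rows.
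The proof rests on a new inequality for ratios of polynomials under log-concave measures.
The results are structural, and no polynomial-time algorithm is claimed.
\end{abstract}

\maketitle

\section{Introduction}

Decisions in finance, energy and engineering often have to be made before the data are known.
Chance constrained optimization (CCO) models this by allowing an uncertain constraint to fail with a small probability.
An individual CCO problem with polynomial perturbation is
\begin{equation}\label{eq:cco}
\left\{\begin{array}{rl}
v(\epsilon):=\inf\limits_{x\in X} & f(x)\\
\st & \PP\{\xi: h(x,\xi)\ge0\}\ge1-\epsilon,
\end{array}\right.
\qquad h(x,\xi)=(Ax+b)^T[\xi]_d .
\end{equation}
Here $X\subseteq\re^n$, the random vector $\xi\in\re^r$ has distribution $\PP$, the vector $[\xi]_d$ lists the monomials of degree at most $d$, and $\epsilon\in(0,1)$.
We call $\PP\{h(x,\xi)<0\}$ the \emph{risk} of the decision $x$.

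The classical convexity theorems for chance constraints concern log-concave distributions.
This class contains Gaussian distributions, uniform distributions on convex bodies and products of exponential distributions.
For such $\PP$, the chance constraint is convex if $h$ is jointly quasi-concave \cite{PRE95}.
It is also convex if $d=1$, $\PP$ is symmetric and $\epsilon<1/2$ \cite{LLS05}.
In general it is not convex, and it is replaced by an approximation.
Scenario approximation is studied in \cite{CC06}, and conditional value at risk (CVaR) approximation in \cite{NS06,CJ26}.
Safe approximations for quadratic perturbations are given in \cite{BEN09,CSW12,LBV15}.
Moment methods are given in \cite{JAL15,LAS17}.
The conservatism of some approximations for a fixed problem as $\epsilon\to0$ is studied in \cite{DM25}.

Rao, Yang, Zhou and Zhong \cite{RYZZ} replace the chance constraint in \eqref{eq:cco} by the requirement that $h(x,\cdot)$ be nonnegative on an ellipsoid.
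They solve the resulting problem by semidefinite relaxations and tune the size of the ellipsoid by a heuristic.
They close by asking for an analysis of the gap between a robust approximation and the original problem, and for an extension to joint constraints.
We study how small this gap can be made by a good choice of the uncertainty set.

We measure the gap in units of risk.
Suppose an approximation accepts only decisions with risk at most $\epsilon$, and accepts all decisions with risk at most $\delta$.
Then its optimal value lies between $v(\epsilon)$ and $v(\delta)$, and we want $\epsilon/\delta$ to be small.
A robust constraint is convex in $x$.
So the basic question is the following:
\begin{quote}
How large can the risk of a convex combination of decisions be, if each of them has risk at most $\delta$?
\end{quote}

Standard tools give two answers.
Carath\'eodory's theorem gives the bound $\min\{n+1,\binom{r+d}{d}\}\,\delta$, which grows with the dimension.
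For log-concave $\PP$, the inequalities of Carbery and Wright \cite{CW01} give a dimension-free bound of order $\delta^{1/(d+1)}$, up to logarithms.
The same exponent appears in the robust learning of polynomial threshold functions \cite{DKS18}.
For that problem, Diakonikolas, Kane, Kontonis, Liu and Zarifis \cite{DKKLZ24} raised the exponent to any constant below one.
Their paper is the closest analytic work that we know.
It relies on decomposition theorems for polynomials in Gaussian variables.

In this paper, we show that for every log-concave distribution the answer is $\delta$, up to a polylogarithmic factor that is independent of the dimension.

\subsection*{Contribution}
Below, $C$ and $C'$ are absolute constants.
\begin{itemize}
\item
Assume $\PP$ is log-concave.
We prove that a convex combination of decisions with risk at most $\delta$ has risk at most
$\delta\,(d+1+\ln(1/\delta))^{Cd^2}$ (Theorem~\ref{thm:hull}).
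No independence, symmetry or smoothness is needed.

\item
Under the same assumption, we give a compact convex uncertainty set for $[\xi]_d$ that depends only on $\PP$, $d$ and $\epsilon$.
For all data $(f,X,A,b)$, the robust approximation is safe at level $\epsilon$, and its value satisfies
\[
v(\epsilon)\,\le\, v^{rob}\,\le\, v\big(\epsilon\,(d+1+\ln(1/\epsilon))^{-C'd^2}\big)
\]
(Theorem~\ref{thm:robust}).
For $d\ge3$, no convex approximation can have a power of the logarithm below $d-2$ for all log-concave $\PP$ (Theorem~\ref{thm:lower}).

\item
We extend the first result to elliptical distributions, to mixtures of $l$ log-concave distributions, and to joint or conic constraints with $m_0$ rows.
For fixed $d$, the extra factor is polynomial in $l$ and $m_0$ (Theorem~\ref{thm:conic}).

\item
The main tool is an inequality for polynomials $p_1,\ldots,p_m$ of degree at most $d$ under a log-concave measure.
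The upper $\delta$-quantiles of the ratios $|p_i|/\sum_j|p_j|$ sum to at most $(d+1+\ln(1/\delta))^{Cd^2}$, for all $m$ and $r$ (Theorem~\ref{thm:share}).
\end{itemize}
We do not give an efficient way to optimize over the new uncertainty set.
The constants in our proofs are large, so the gain over the standard bounds is asymptotic.

Section~\ref{sc:pre} collects preliminaries.
Section~\ref{sc:ratio} proves the inequality for ratios of polynomials.
Section~\ref{sc:cco} applies it to chance constraints.
Section~\ref{sc:size} constructs the uncertainty set and proves the lower bound.
Section~\ref{sc:ex} gives examples, and Section~\ref{sc:con} lists open questions.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
Throughout, $d\ge1$.
We write $\re[\xi]_d$ for the real polynomials of degree at most $d$, and $\re[\xi]_d^\nu$ for $\nu$-tuples of them.
For $p=\sum_\alpha p_\alpha\xi^\alpha\in\re[\xi]_d$ and $y=(y_\alpha)_{|\alpha|\le d}$, let $\langle p,y\rangle=\sum_\alpha p_\alpha y_\alpha$.
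A superscript $^*$ denotes the dual cone for this pairing.
The Euclidean norm is $\|\cdot\|$, and $B(0,R)$ is the closed ball of radius $R$ about the origin.
Let $[c]=\{1,\ldots,c\}$.
The symbol $\one_Q$ denotes the indicator vector of a finite set $Q$, or the indicator of an event $Q$.
A \emph{flat} is an affine subspace.
For $\delta>0$, define
\[
\FF_\delta:=\{p\in\re[\xi]_d:\ \PP\{p(\xi)<0\}\le\delta\}.
\]
This is a cone, and it is closed by Fatou's lemma.
The chance constraint in \eqref{eq:cco} says that $h(x,\cdot)\in\FF_\epsilon$.

\subsection{Log-concave measures}
A probability measure on $\re^r$ is \emph{log-concave} if it has a log-concave density on the affine hull of its support.
Point masses are included.
This class is closed under products, affine maps, conditioning on convex sets and weak limits \cite{BOR74}.

The next lemma is a form of the localization method of Lov\'asz and Simonovits \cite{LS93}.
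The version with several constraints is due to Fradelizi and Gu\'edon \cite{FG06}.
We include a proof of the case that we need.

\begin{lemma}\label{lem:loc}
Let $\mu$ be a log-concave probability measure on $\re^r$, and let $B_1,\ldots,B_k$ be Borel sets with $\mu(B_i)>\delta>0$.
Then there is a log-concave probability measure $\mu'$, supported on a flat of dimension at most $k$, with $\mu'(B_i)\ge\delta$ for all $i$.
\end{lemma}
\begin{proof}
Choose compact sets $K_i\subseteq B_i$ with $\mu(K_i)\ge\delta$, and a closed ball $K$ containing all of them.
Let $\mathcal M$ be the set of log-concave probability measures on $K$ that give mass at least $\delta$ to each $K_i$.
It contains $\mu$ conditioned on $K$.
It is weakly compact, because the $K_i$ are closed.
Let $\mu'\in\mathcal M$ minimize the trace of the covariance matrix.

Suppose the affine hull of its support has dimension at least $k+1$.
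By the ham sandwich theorem, some hyperplane of this hull bisects $\mu'$ and its restrictions to $K_1,\ldots,K_k$.
Conditioning $\mu'$ on the two halfspaces gives two measures in $\mathcal M$.
Their average is $\mu'$, and their means are different.
By the law of total variance, one of them has a smaller trace of covariance than $\mu'$.
This is a contradiction.
\end{proof}

We also need a standard rough normalization.

\begin{lemma}\label{lem:pos}
Let $\varphi$ be an upper semicontinuous log-concave probability density on $\re^r$, with $r\ge1$.
After an invertible affine change of variables, the following hold.
\begin{enumerate}
\item[(i)] $\int e^{\|a\|/(4r)}\varphi(a)\,da\le e^2(2r)^{2r}$.
\item[(ii)] There is a function $\psi$ with $\int\psi\le8$ such that $\varphi(a')\le\psi(a)$ whenever $\|a-a'\|\le1/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ attain its maximum $\varphi_0$ at $a_0$, and let $K=\{\varphi\ge\varphi_0/e\}$.
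This set is compact and convex.
By log-concavity,
\begin{equation}\label{eq:level}
\{\varphi\ge e^{-s}\varphi_0\}\subseteq a_0+s(K-a_0)\qquad(s\ge1).
\end{equation}
So $K$ has positive volume.
By John's theorem, we may assume $B(0,1)\subseteq K\subseteq B(0,r)$.

(i) The right side of \eqref{eq:level} lies in $B(0,2sr)$.
Hence $\varphi(a)\le\varphi_0e^{1-\|a\|/(2r)}$ for all $a$.
Let $V$ be the volume of $B(0,1)$.
Then $\varphi_0\le e/V$ and $\int e^{-\|a\|/(4r)}da=r!\,(4r)^rV$.
These give (i).

(ii) If $\|a-a'\|\le1/r$, then $r(a-a')\in K$.
We have $\frac{r}{r+1}a=\frac{r}{r+1}a'+\frac1{r+1}\,r(a-a')$, so
\[
\varphi\big(\tfrac{r}{r+1}a\big)\,\ge\,\varphi(a')^{\frac r{r+1}}(\varphi_0/e)^{\frac1{r+1}}\,\ge\,\varphi(a')/e .
\]
Take $\psi(a)=e\,\varphi(\frac r{r+1}a)$.
Its integral is $e(1+1/r)^r\le8$.
\end{proof}

\subsection{Bases and shattered sets}
The first fact is the classical maximal volume argument.
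The second is the Sauer--Shelah lemma.

\begin{lemma}\label{lem:basis}
Let $v_1,\ldots,v_k$ lie in a real vector space of dimension at most $D$.
For all but at most $D$ indices $i$, one can write $v_i=\sum_{j\ne i}\alpha_jv_j$ with all $|\alpha_j|\le1$.
\end{lemma}
\begin{proof}
Among the $v_j$, choose a basis of their span whose determinant has the largest absolute value.
Apply Cramer's rule to each of the other vectors.
\end{proof}

\begin{lemma}\label{lem:sauer}
Let $c$ be a positive multiple of $4$, and let $T\subseteq\{0,1\}^c$ satisfy $|T|>e^{-c/8}2^c$.
Then there is $I\subseteq[c]$ with $|I|=c/4$ such that every vector in $\{0,1\}^I$ is the restriction of a vector in $T$.
\end{lemma}
\begin{proof}
By \cite{SAU72,SHE72}, the conclusion holds if $|T|>\sum_{j<c/4}\binom cj$.
By Hoeffding's inequality, this sum is at most $e^{-c/8}2^c$.
\end{proof}

\section{Ratios of polynomials under log-concave measures}\label{sc:ratio}

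This section shows that only a few polynomials can each dominate all the others on a set of measure $\delta$.
We work with $\nu$-tuples of polynomials, in order to treat joint constraints later.
For individual constraints, one may take $\nu=1$ and $z=1$ below.

\subsection{Systems of dominating polynomials}
Given $d,\nu\ge1$ and $\delta\in(0,1)$, let
\begin{equation}\label{eq:par}
\lambda=d+\nu+\ln(1/\delta),\qquad c=4\lceil50\lambda^2\rceil,\qquad k=c^{4d},\qquad \eta=k^{-17d}.
\end{equation}
Note that $\lambda\ge2$ and $200\lambda^2\le c\le201\lambda^2$.

\begin{theorem}\label{thm:dom}
Let $\mu$ be a log-concave probability measure on $\re^r$, and let $k,\eta$ be as in \eqref{eq:par}.
For $p_1,\ldots,p_k\in\re[\xi]_d^\nu$, define the open sets
\[
B_i=\Big\{\xi:\ \sum_{j\ne i}|z^Tp_j(\xi)|<\eta\,|z^Tp_i(\xi)|\ \text{ for some } z\in\re^\nu\Big\}.
\]
Then $\mu(B_i)\le\delta$ for some $i$.
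\end{theorem}

The idea is as follows.
On a random flat of dimension $c-1$, some $p_i$ is usually a bounded combination of the others.
If the flat met $B_i$, this would be a contradiction, but we cannot guarantee that it does.
Instead, we regard the flat as a hyperplane in a larger flat that contains many points of $B_i$.
At those points, $p_i$ is nearly divisible by the equation of the hyperplane.
This holds for many hyperplanes at once, which contradicts a rank count.
The argument loses a power of the dimension, so we first reduce the dimension to $k$.

\begin{proof}
Suppose $\mu(B_i)>\delta$ for all $i$.

\textbf{Step 1: Reduce the dimension.}
Replace $\mu$ by the measure from Lemma~\ref{lem:loc}, and restrict the polynomials to the affine hull of its support.
If this hull is a point, add one uniformly distributed variable on which the polynomials do not depend.
So we may assume that $1\le r\le k$, that $\mu(B_i)\ge\delta$ for all $i$, and that $\mu$ has a density $\varphi$ as in Lemma~\ref{lem:pos}.
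Since $k\ge800$ and $k\ge\ln(1/\delta)$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\mu\{\|\xi\|>k^3\}\,\le\, e^2(2k)^{2k}e^{-k^2/4}\,\le\, e^{-2k}\,\le\,\delta/2 .
\end{equation}
Set $\sigma=k^{-3}$ and $\tau=k^{-5}$.

\textbf{Step 2: Choose the index.}
Consider the box
\[
\Omega=[0,(c+1)\tau]^c\times\big[-1-\tfrac1{rc},\,1+\tfrac1{rc}\big]^{r\times c}.
\]
For $(\theta,G)\in\Omega$ with $\theta\ne0$, define the flat
\[
W(\theta,G)=\{Gu:\ u\in\re^c,\ \theta^Tu=1\}\subseteq\re^r .
\]
Call $i$ \emph{redundant} at $(\theta,G)$ if $p_i-\sum_{j\ne i}\alpha_jp_j$ vanishes on $W(\theta,G)$ for some $\alpha_j\in[-1,1]$.
This is a semialgebraic condition on $(\theta,G)$, so it is measurable.

The flat has dimension at most $c-1$.
So the restrictions of the $p_j$ to it lie in a space of dimension at most $\nu\binom{c-1+d}{d}\le\nu c^d$.
By Lemma~\ref{lem:basis}, at most $\nu c^d$ indices are not redundant at a given point of $\Omega$.
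Hence there is an index $i$ such that
\begin{equation}\label{eq:index}
\frac{\operatorname{vol}\{(\theta,G)\in\Omega:\ i\text{ is not redundant}\}}{\operatorname{vol}\Omega}\,\le\,\frac{\nu c^d}{k}.
\end{equation}
Fix this $i$, and let $E=B_i\cap B(0,k^3)$.
By \eqref{eq:tail}, we have $\mu(E)\ge\delta/2$.

\textbf{Step 3: Find a cube with many vertices in $E$.}
For $a\in\re^r$ and $H\in[-1,1]^{r\times c}$, let
\[
T(a,H)=\{t\in\{0,1\}^c:\ a+\sigma Ht\in E\}.
\]
Call $(a,H)$ \emph{poor} if $|T(a,H)|\le2^c\delta/32$.
Let $a$ have law $\mu$, and let $H$ be uniform and independent of $a$.
Let $\pi$ be the probability that $a\in E$ and $(a,H)$ is poor.

For $t\in\{0,1\}^c$, let $H^t$ be $H$ with column $j$ negated whenever $t_j=1$.
The map $(a,H)\mapsto(a+\sigma Ht,H^t)$ is a volume preserving bijection of $\re^r\times[-1,1]^{r\times c}$.
It only relabels the vertices of the cube, so it preserves $|T(a,H)|$.
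Therefore, for every $t$,
\[
\pi=\EE_H\int\varphi(a+\sigma Ht)\,\one_{\{t\in T(a,H)\}}\,\one_{\{(a,H)\text{ is poor}\}}\,da .
\]
We have $\|\sigma Ht\|\le\sigma c\sqrt r\le1/r$, so $\varphi(a+\sigma Ht)\le\psi(a)$.
Averaging over $t$ gives $\pi\le(\delta/32)\int\psi\le\delta/4$.
Thus, conditioned on $a\in E$, the pair $(a,H)$ is poor with probability at most $1/2$.

\textbf{Step 4: Find many hyperplanes on which $i$ is redundant.}
Now let $a$ have the law $\mu$ conditioned on $E$.
Let $H$ be as above, let $\theta$ be uniform on $[0,c\tau]^c$, and let the three be independent.
For $Q\subseteq[c]$, put
\[
\theta_Q=\theta+\tau\one_Q,\qquad G_Q=H+a\theta_Q^T .
\]
The entries of $a\theta_Q^T$ have absolute value at most $k^3(c+1)\tau\le1/(rc)$.
So, for fixed $a$ and $Q$, the map $(\theta,H)\mapsto(\theta_Q,G_Q)$ is a volume preserving injection into $\Omega$.
The volume of $\Omega$ exceeds that of the domain by the factor $(1+\frac1c)^c(1+\frac1{rc})^{rc}\le e^2$.
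By \eqref{eq:index}, the probability that $i$ is not redundant at $(\theta_Q,G_Q)$ is at most $e^2\nu c^d/k$.

There are at most $(c+1)^{2d}\le e\,c^{2d}$ sets $Q$ with $|Q|\le2d$.
Also,
\[
e\,c^{2d}\cdot e^2\nu c^d/k=e^3\nu/c^d<1/2 .
\]
Together with Step 3, this lets us fix $a\in E$, $H$ and $\theta\ne0$ with two properties.
The pair $(a,H)$ is not poor, and $i$ is redundant at $(\theta_Q,G_Q)$ for every $Q$ with $|Q|\le2d$.
Write $T=T(a,H)$.

\textbf{Step 5: Divide.}
Let $|Q|\le2d$.
If $\theta_Q^Tu=1$, then $a+Hu=G_Qu\in W(\theta_Q,G_Q)$.
A polynomial that vanishes on a hyperplane is divisible by its equation.
So there are $\alpha_j^Q\in[-1,1]$ and $q_Q\in\re[u]_{d-1}^\nu$ such that
\begin{equation}\label{eq:divide}
\Big(p_i-\sum_{j\ne i}\alpha^Q_jp_j\Big)(a+Hu)=(1-\theta_Q^Tu)\,q_Q(u)\qquad(u\in\re^c).
\end{equation}
For $t\in T$, the point $a+\sigma Ht$ lies in $B_i$.
Choose $z_t\in\re^\nu$ so that $z_t^Tp_i=1$ and $\sum_{j\ne i}|z_t^Tp_j|<\eta$ at this point.
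Since $0\le\sigma\theta_Q^Tt\le\sigma c(c+1)\tau\le1/2$, equation \eqref{eq:divide} gives
\begin{equation}\label{eq:cauchy}
\Big|z_t^Tq_Q(\sigma t)-\frac1{1-\sigma\theta_Q^Tt}\Big|\le2\eta\qquad(t\in T,\ |Q|\le2d).
\end{equation}

\textbf{Step 6: Count the rank.}
We have $|T|>2^c\delta/32\ge e^{-c/8}2^c$.
Let $I$ be given by Lemma~\ref{lem:sauer}, and let $\mathcal S$ be the family of subsets of $I$ with $2d$ elements.
For each $S\in\mathcal S$, choose $t^S\in T$ that agrees with $\one_S$ on $I$.
Define the square matrix
\[
M_{S,S'}=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}\,z_{t^{S'}}^T\,q_Q(\sigma t^{S'})\qquad(S,S'\in\mathcal S).
\]
Each entry is a linear functional depending only on $S'$, applied to an element of $\re[u]_{d-1}^\nu$ depending only on $S$.
Using $c\ge200d^2$ and $c\ge\nu$, we get
\begin{equation}\label{eq:rank}
\operatorname{rank}M\,\le\,\nu(c+1)^{d-1}\,<\,(3c)^d\,\le\,\Big(\frac c{8d}\Big)^{2d}\,\le\,\binom{c/4}{2d}=|\mathcal S| .
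\end{equation}

Let $\phi(s)=1/(1-s)$.
By \eqref{eq:cauchy}, the entry $M_{S,S'}$ is within $2^{2d+1}\eta$ of
\[
M^0_{S,S'}=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}\,\phi\big(\sigma\theta^Tt^{S'}+\sigma\tau|Q\cap S'|\big).
\]
If $S\ne S'$, there is $j\in S\setminus S'$.
The terms for $Q$ and $Q\cup\{j\}$ cancel, so $M^0_{S,S'}=0$.
If $S=S'$, the sum is a forward difference of $\phi$ of order $2d$ with step $\sigma\tau$.
Hence, for some $s\in[0,1/2]$,
\[
M^0_{S,S}=(\sigma\tau)^{2d}\phi^{(2d)}(s)\ge k^{-16d}.
\]
The absolute values in each row of $M-M^0$ sum to at most
$(c/4)^{2d}2^{2d+1}\eta<k\eta\le k^{-16d}$.
So $M$ is strictly diagonally dominant, and therefore nonsingular.
This contradicts \eqref{eq:rank}.
\end{proof}

\subsection{A dimension-free inequality}
Let $(\xi,z)$ be a random pair in $\re^r\times\re^\nu$ such that $\xi$ has a log-concave law.
Nothing is assumed about $z$ or about its dependence on $\xi$.
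For any $m\ge1$ and $p_1,\ldots,p_m\in\re[\xi]_d^\nu$, define
\begin{equation}\label{eq:share}
w_i=\frac{|z^Tp_i(\xi)|}{\sum_{j=1}^m|z^Tp_j(\xi)|},\qquad\text{with }0/0:=0 .
\end{equation}
The sum of the suprema of the $w_i$ is the total sensitivity of Langberg and Schulman \cite{LS10}.
It can be as large as the dimension of the span of the $p_i$.
We show that the dimension disappears when suprema are replaced by quantiles.

\begin{theorem}\label{thm:share}
Assume $\xi$ has a log-concave law, and let $w_i$ be as in \eqref{eq:share}.
Let $\delta\in(0,1)$, and let $s_i\ge0$ satisfy $\PP\{w_i\ge s_i\}\ge\delta$.
Then
\[
s_1+\cdots+s_m\,\le\,\big(d+\nu+\ln(1/\delta)\big)^{880d^2}.
\]
\end{theorem}
\begin{proof}
Let $c,k,\eta$ be the parameters \eqref{eq:par} for the level $\delta/2$.
Let $\Sigma=\sum_is_i$, and suppose $\Sigma>2k^2/\eta$.
Put $E_i=\{w_i\ge s_i\}$.

Draw indices $i_1,\ldots,i_k$ independently, choosing $i$ with probability $s_i/\Sigma$.
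For fixed indices and $j\in[k]$, let
\[
R_j=\sum_{l\ne j}\frac{w_{i_l}}{s_{i_l}},\qquad \gamma_j=\EE[R_j\mid E_{i_j}].
\]
At each value of $(\xi,z)$, the average of $w_{i_l}/s_{i_l}$ over $i_l$ is at most $\sum_iw_i/\Sigma\le1/\Sigma$.
Since $i_l$ is independent of $i_j$, the average of $\gamma_j$ over the indices is at most $k/\Sigma$.
So we can fix the indices such that $\sum_j\gamma_j\le k^2/\Sigma<\eta/2$.

By Markov's inequality, each event $E_{i_j}\cap\{R_j<\eta\}$ has probability greater than $\delta/2$.
On this event, the denominator in \eqref{eq:share} is positive and $R_j<\eta\,w_{i_j}/s_{i_j}$.
Hence $\xi$ lies in the set $B_j$ of Theorem~\ref{thm:dom} for the system $p_{i_1}/s_{i_1},\ldots,p_{i_k}/s_{i_k}$.
All $k$ of these sets therefore have measure greater than $\delta/2$.
This contradicts Theorem~\ref{thm:dom}.

Thus $\Sigma\le2k^{17d+2}\le c^{80d^2}$.
With $\lambda=d+\nu+\ln(1/\delta)\ge2$, we have $c\le201(\lambda+\ln2)^2\le\lambda^{11}$.
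The bound follows.
\end{proof}

\begin{cor}\label{cor:rare}
There is an absolute constant $C$ with the following property.
Assume $\xi$ has a log-concave law, and let $w_i$ be as in \eqref{eq:share}.
If the events $E_1,\ldots,E_m$ each have probability at most $\delta\in(0,1)$, then
\[
\EE\sum_{i=1}^mw_i\one_{E_i}\,\le\,\frac\delta2\,\big(d+\nu+\ln(1/\delta)\big)^{Cd^2}.
\]
\end{cor}
\begin{proof}
For $t\in(0,1)$, let $s_i(t)=\max\{s:\PP\{w_i\ge s\}\ge t\}$.
By Fubini's theorem,
\[
\EE[w_i\one_{E_i}]\le\int_0^1\min\{\delta,\PP\{w_i\ge s\}\}\,ds=\int_0^\delta s_i(t)\,dt .
\]
Let $\lambda=d+\nu+\ln(1/\delta)$ and $q=880d^2$.
Sum over $i$, apply Theorem~\ref{thm:share} at level $t$, and substitute $t=\delta e^{-s}$.
This gives
\[
\EE\sum_iw_i\one_{E_i}\le\delta\int_0^\infty(\lambda+s)^qe^{-s}ds\le\delta(\lambda+q)^q .
\]
The last step uses Minkowski's inequality and $q!\le q^q$.
Since $\lambda+q\le881\lambda^2\le\lambda^{12}$, we can take $C=12\cdot880+1$.
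\end{proof}

From now on, $C$ denotes this constant.

\section{CCO with log-concave distributions}\label{sc:cco}

\subsection{Individual chance constraints}
The following is our main result.

\begin{theorem}\label{thm:hull}
Assume $\PP$ is a log-concave probability measure on $\re^r$.
For every $\delta\in(0,1)$,
\[
\operatorname{conv}\FF_\delta\,\subseteq\,\FF_{\kappa\delta},\qquad\text{where}\quad
\kappa=\big(d+1+\ln(1/\delta)\big)^{Cd^2}.
\]
In particular, in \eqref{eq:cco}, every convex combination of decisions with risk at most $\delta$ has risk at most $\kappa\delta$.
\end{theorem}
\begin{proof}
Since $\FF_\delta$ is a cone, an element of its convex hull has the form $p=p_1+\cdots+p_m$ with $p_i\in\FF_\delta$.
Take $\nu=1$, $z=1$ and $E_i=\{p_i(\xi)<0\}$.
If $p(\xi)<0$, the negative terms outweigh the positive ones, so $\sum_iw_i\one_{E_i}>1/2$.
Markov's inequality and Corollary~\ref{cor:rare} give $\PP\{p<0\}\le\kappa\delta$.
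The last claim holds because $h$ is affine in $x$.
\end{proof}

The last claim remains true if $h(x,\cdot)\in\re[\xi]_d$ and $h$ is only concave in $x$.
Indeed, the value of $h$ at a convex combination is then at least the same combination of its values.

\subsection{Joint constraints and other distributions}
Consider a joint chance constraint with $m_0$ polynomial inequalities.
Applying Theorem~\ref{thm:hull} to each row gives the bound $m_0\kappa\delta$.
Example~\ref{ex:joint} shows that the factor $m_0$ is needed.
The next theorem also covers second-order cone constraints and matrix inequalities.
It allows a few random factors with an arbitrary distribution.

\begin{theorem}\label{thm:conic}
Let $(\zeta,\omega)$ be a random pair in $\re^r\times\re^l$ such that $\zeta$ has a log-concave law.
Let $\mathcal K\subseteq\re^{m_0}$ be a closed convex cone.
For $i\in[m]$, let $h_i=\sum_{j=1}^l\omega_jp_{ij}(\zeta)$ with $p_{ij}\in\re[\zeta]_d^{m_0}$.
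If $\delta\in(0,1)$ and $\PP\{h_i\notin\mathcal K\}\le\delta$ for all $i$, then
\[
\PP\{h_1+\cdots+h_m\notin\mathcal K\}\,\le\,\delta\,\big(d+lm_0+\ln(1/\delta)\big)^{Cd^2}.
\]
\end{theorem}
\begin{proof}
Let $h=\sum_ih_i$ and $g=\Pi(h)-h$, where $\Pi$ is the Euclidean projection onto $\mathcal K$.
Then $g^Tv\ge0$ for all $v\in\mathcal K$, and $g^Th=-\|g\|^2$.
Put $z=(\omega_1g,\ldots,\omega_lg)$ and $p_i=(p_{i1},\ldots,p_{il})$.
Then $g^Th_i=z^Tp_i(\zeta)$, and $\nu=lm_0$.

Let $E_i=\{h_i\notin\mathcal K\}$.
If $h\notin\mathcal K$, then $\sum_ig^Th_i<0$, and the $i$th term can be negative only on $E_i$.
So $\sum_iw_i\one_{E_i}>1/2$.
The result follows from Markov's inequality and Corollary~\ref{cor:rare}.
\end{proof}

Two choices of $\omega$ are useful.

First, suppose $\xi$ is a mixture of $l$ log-concave vectors $\zeta^1,\ldots,\zeta^l$.
Take them independent, let $\zeta=(\zeta^1,\ldots,\zeta^l)$, and let $\omega$ indicate the chosen component.
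Then $p(\xi)=\sum_j\omega_jp(\zeta^j)$, so the theorem applies.

Second, suppose $\xi$ is elliptical.
Then it can be written as $\xi=a+\rho L\zeta/\|\zeta\|$, where $\zeta$ is standard Gaussian, $L$ is a matrix and $\rho$ is a random scalar.
The theorem applies with $l=d+1$ and $\omega_j=(\rho/\|\zeta\|)^{j-1}$.
This includes every multivariate $t$-distribution, and no moments are required.

\section{Choice and size of the uncertainty set}\label{sc:size}

\subsection{An uncertainty set of moment vectors}
For $\delta\in(0,1)$, define
\begin{equation}\label{eq:Y}
Y_\delta=\{y:\ y_0=1,\ \langle p,y\rangle\ge0\ \text{ for all }p\in\FF_\delta\}.
\end{equation}
It is the intersection of all closed halfspaces that contain $[\xi]_d$ with probability at least $1-\delta$.
Such sets are known as floating bodies or halfspace depth regions \cite{NSW19}.
For $d=1$, they were used for chance constraints in \cite{LLS05}.
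The corresponding robust approximation of \eqref{eq:cco} is
\begin{equation}\label{eq:rob}
\left\{\begin{array}{rl}
v^{rob}:=\inf\limits_{x\in X} & f(x)\\
\st & (Ax+b)^Ty\ge0\quad\forall y\in Y_\delta .
\end{array}\right.
\end{equation}
It is a convex problem when $f$ and $X$ are convex.
By construction, it keeps every decision with risk at most $\delta$.
The new point is that it is safe at a level only slightly above $\delta$.

\begin{theorem}\label{thm:robust}
There is an absolute constant $C'$ with the following property.
Assume $\PP$ is log-concave, let $\epsilon\in(0,1)$, and set
\begin{equation}\label{eq:delta}
\delta=\epsilon\,\big(d+1+\ln(1/\epsilon)\big)^{-C'd^2}.
\end{equation}
Then $Y_\delta$ is nonempty, compact and convex, and
\[
\FF_\delta\,\subseteq\, Y_\delta^*=\overline{\operatorname{conv}}\,\FF_\delta\,\subseteq\,\FF_\epsilon .
\]
Consequently, for all data $(f,X,A,b)$, every feasible point of \eqref{eq:rob} is feasible for \eqref{eq:cco}, and $v(\epsilon)\le v^{rob}\le v(\delta)$.
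\end{theorem}
\begin{proof}
Let $\lambda=d+1+\ln(1/\epsilon)$.
Choose $C'$ so that $C'\ge C(3+\log_2(1+C'))$.
Then
\[
d+1+\ln(1/\delta)=\lambda+C'd^2\ln\lambda\le(1+C')\lambda^3\le\lambda^{C'/C}.
\]
So $\kappa\delta\le\epsilon$ in Theorem~\ref{thm:hull}.
Since $\FF_\epsilon$ is closed, it contains the closed convex cone $\mathscr K=\overline{\operatorname{conv}}\,\FF_\delta$.

Choose a ball with probability at least $1-\delta$.
All polynomials near the constant $1$ are positive on it, so $1$ is an interior point of $\mathscr K$.
Hence there is $\rho>0$ with $y_0\ge\rho\|y\|$ for all $y\in\mathscr K^*$.
It follows that $Y_\delta=\mathscr K^*\cap\{y_0=1\}$ is compact, and that every nonzero $y\in\mathscr K^*$ is a positive multiple of a point of $Y_\delta$.
Since $-1\notin\FF_\epsilon$, we have $\mathscr K^*\ne\{0\}$.
So $Y_\delta$ is nonempty, and $Y_\delta^*=\mathscr K^{**}=\mathscr K$.
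The constraint in \eqref{eq:rob} says that $h(x,\cdot)\in Y_\delta^*$.
This gives the last claim.
\end{proof}

The proof uses log-concavity only through Theorem~\ref{thm:hull}.
By Theorem~\ref{thm:conic}, it also applies to elliptical distributions and finite mixtures, with $d+l$ in place of $d+1$ in \eqref{eq:delta}.

The uncertainty set can also be defined from samples, without knowing the density.

\begin{cor}\label{cor:sample}
Assume $\PP$ is log-concave, let $\delta$ be as in \eqref{eq:delta}, and let $\beta\in(0,1)$.
Let $\hat Y$ be the set \eqref{eq:Y} at level $\delta/2$ for the empirical distribution of $N$ independent samples.
There is an absolute constant $C''$ such that, if
\[
N\ge\frac{C''}{\delta}\Big(\binom{r+d}{d}\ln\frac2\delta+\ln\frac2\beta\Big),
\]
then $\FF_{\delta/4}\subseteq\hat Y^*\subseteq\FF_\epsilon$ with probability at least $1-\beta$.
\end{cor}
\begin{proof}
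The sets $\{p<0\}$ with $p\in\re[\xi]_d$ have VC dimension at most $\binom{r+d}d$.
Let $P$ and $\hat P$ be the true and empirical probabilities of such a set.
For $C''$ large enough, the relative deviation bounds \cite[Theorem~5.1]{BBL05} give
\[
|P-\hat P|\le\tfrac14\sqrt{\delta\max\{P,\hat P\}}
\]
for all these sets, with probability at least $1-\beta$.
In that case, $P\le\delta/4$ implies $\hat P\le\delta/2$, and $\hat P\le\delta/2$ implies $P\le\delta$.
So $Y_\delta\subseteq\hat Y\subseteq Y_{\delta/4}$.
Now take dual cones and apply Theorem~\ref{thm:robust}.
\end{proof}

\subsection{A lower bound for all convex approximations}
The logarithmic factor cannot be removed, and its power must grow with the degree.

\begin{theorem}\label{thm:lower}
For each $d\ge3$, there is $c_d>0$ such that the following holds for all sufficiently small $\delta>0$.
There are a dimension $r$ and finitely many polynomials in $\FF_\delta$, for the uniform distribution on $[0,1]^r$, whose average $p$ satisfies
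\[
\PP\{p<0\}\,\ge\, c_d\Big(\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big)^{d-2}\delta .
\]
\end{theorem}
\begin{proof}
Let $r$ be the largest integer with $r^{(d+3)r}\le1/\delta$.
As $\delta\to0$, it is asymptotic to $\ln(1/\delta)/((d+3)\ln\ln(1/\delta))$, so we may assume $r\ge2d$.
Let $\tau=(r!\,\delta)^{1/r}$.
Then $\tau\le r^{-d-2}$.

Following \cite{GS80}, sort the $(d-1)$-element subsets of $[r]$ by their sum modulo $r$.
Let $\mathcal S$ be a largest class.
Then $|\mathcal S|\ge\binom r{d-1}/r$, and $|S'\setminus S|\ge2$ for distinct $S,S'\in\mathcal S$.
For $S\in\mathcal S$, define
\[
\ell_S(\xi)=\sum_{j\in S}(1-\xi_j)+\sum_{j\notin S}\xi_j,\qquad
p_S(\xi)=(\ell_S(\xi)-\tau)\prod_{j\in S}\xi_j .
\]
We have $\PP\{\ell_S<t\}=t^r/r!$ for $t\in[0,1]$.
So $p_S$ has degree $d$, and $\PP\{p_S<0\}=\delta$.

Suppose $\xi\in[0,1]^r$ and $\ell_S(\xi)<(1-1/r)\tau$.
Then $\prod_{j\in S}\xi_j\ge1-\tau\ge1/2$, so $p_S(\xi)<-\tau/(2r)$.
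Every other $S'\in\mathcal S$ contains two indices $j$ with $\xi_j\le\tau$, so $p_{S'}(\xi)\le r\tau^2$.
These terms sum to at most $r^d\tau^2\le\tau/(2r)$.
Hence the average $p$ of all the $p_S$ is negative at $\xi$.

The sets $\{\ell_S<(1-1/r)\tau\}$ are disjoint in the cube.
Each has probability $(1-1/r)^r\delta\ge\delta/4$.
Therefore $\PP\{p<0\}\ge\binom r{d-1}\delta/(4r)$, which gives the claim.
\end{proof}

To view this as a CCO problem, let $h(x,\xi)=\sum_Sx_Sp_S(\xi)$ and let $X$ be the standard simplex.
Every convex set that keeps the decisions with risk at most $\delta$ contains the vertices of $X$.
So it also contains the barycenter, whose risk is $\PP\{p<0\}$.

\section{Examples}\label{sc:ex}

The first two examples compare \eqref{eq:rob} with existing approximations.

\begin{example}[Uncertainty sets in the space of $\xi$]
Let $d\ge2$, and assume $\PP$ has a density.
Consider the robust constraint $h(x,\xi)\ge0$ for all $\xi\in U$, where $U\subseteq\re^r$ contains a point $a$.
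It rejects $h(x,\xi)=\|\xi-a\|^2-x$ for every $x>0$, although the risk tends to zero with $x$.
So no such $U$ keeps all of $\FF_\delta$ for any $\delta>0$.
This is why \eqref{eq:Y} is a set of moment vectors.

For instance, let $\xi$ be standard Gaussian, and maximize $x$ subject to $\PP\{\|\xi\|^2\ge x\}\ge1-\epsilon$.
An ellipsoid centered at the mean, as in \cite{RYZZ}, gives the value $0$ for every size.
By Theorem~\ref{thm:robust}, the set $Y_\delta$ gives a value between the $\delta$-quantile and the $\epsilon$-quantile of $\|\xi\|^2$.
Both quantiles are asymptotic to $r$ as $r\to\infty$.
\end{example}

\begin{example}[CVaR approximation]
Let $\xi$ be exponential with mean one.
Let $d\ge2$ and $(2\epsilon)^d<\delta<\epsilon\le1/e$.
Put $t=\ln(1/\delta)$ and $p(\xi)=\xi^{d-1}(t-\xi)$.
Then $p\in\FF_\delta$.

The CVaR approximation at level $\epsilon$ requires $\EE[p\one_E]\ge0$ for every event $E$ of probability $\epsilon$.
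Take $E=\{\xi\le a\}\cup\{\xi>t\}$, where $1-e^{-a}=\epsilon-\delta$.
Then $a\le2\epsilon$, and
\[
\EE[p\one_E]\le t\,a^d-t^{d-1}\delta<0 .
\]
So CVaR rejects decisions with risk of order $\epsilon^d$, even when $r=1$.
\end{example}

\begin{example}[Joint constraints]\label{ex:joint}
Let $\xi$ be uniform on $[0,1]^{m_0}$.
Consider the joint constraint $x_j(\xi_j-\delta)\ge0$ for $j\in[m_0]$.
Each coordinate unit vector has risk $\delta$.
Their average has risk $1-(1-\delta)^{m_0}$, which is at least $m_0\delta/2$ when $m_0\delta\le1$.
\end{example}

\begin{example}[VaR portfolio optimization]
Suppose the losses $Z_1,\ldots,Z_m$ of $m$ positions are polynomials of degree at most $d$ in log-concave risk factors.
Let $\VaR_\delta(Z)=\min\{t:\PP\{Z>t\}\le\delta\}$.
Value at risk is not subadditive.
For general losses, one has only $\VaR_{m\delta}(\sum_iZ_i)\le\sum_i\VaR_\delta(Z_i)$; see \cite{ELW18}.
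Here $\VaR_\delta(Z_i)-Z_i\in\FF_\delta$.
So, with $\delta$ as in \eqref{eq:delta}, Theorem~\ref{thm:robust} gives
\[
\VaR_\epsilon(Z_1+\cdots+Z_m)\le\VaR_\delta(Z_1)+\cdots+\VaR_\delta(Z_m)
\]
for every $m$.
It also shows that the sublinear function $Z\mapsto\max_{y\in Y_\delta}\langle Z,y\rangle$ lies between $\VaR_\epsilon$ and $\VaR_\delta$ on $\re[\xi]_d$.
\end{example}

\section{Conclusion and Discussions}\label{sc:con}

For a fixed degree, an individual polynomial chance constraint that is affine in the decision is convex up to a polylogarithmic change of the risk level, under every log-concave distribution.
The change does not depend on the dimension.
The floating body of the monomial vector is an uncertainty set that attains this gap.
For $d\ge3$, a power of the logarithm is necessary in the worst case.

Some questions remain open.
The best power lies between $d-2$ and $Cd^2$, and we do not know whether it grows linearly in $d$.
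Our lower bound says nothing for $d=2$, where a constant factor may hold for all log-concave distributions.
Finally, the proof does not give an efficient separation procedure for $Y_\delta^*$.
Can a polylogarithmic gap be reached in polynomial time for every log-concave distribution?

\end{document}
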